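\documentclass[12pt]{amsart}
\usepackage{amsmath, amssymb, amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem*{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem*{notation}{Notation}

\newcommand{\norm}[1]{\left\| #1 \right\|}
\newcommand{\DF}{\mathrm{D}F}
\DeclareMathOperator{\Res}{Res}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\dist}{dist}

\title[Optimal exponents for condition numbers]{Optimal exponents for the
condition numbers of polynomial systems with integer coefficients}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
The condition numbers of the roots of a system of $n$ polynomial equations
with integer coefficients are bounded in terms of the B\'ezout number and
of the largest coefficient $H$. For equations of degree $d$, the worst case
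of their product is shown to be exactly $H^{n(n+1)(d-1)d^{n-1}+o(1)}$.
\par
For the largest condition number of a system without degenerate roots,
half of that exponent suffices. This is optimal for two conics, and it is
within a factor $2(n+1)$ of the optimal exponent for all $n,d\ge 2$.
\end{abstract}
\maketitle

\section{Introduction}

The precision needed to compute a root of a polynomial system is governed
by the logarithm of its condition number. With real coefficients, this
quantity can be finite and as large as one likes. With integer coefficients
of bounded size it cannot, and one would like to know its worst value.
\par
Malajovich \cite[Theorem~5]{MAL} considered $n$ equations in $n$ unknowns,
of degree at most $D$, with $S$ non-zero integer coefficients of absolute
value at most $H$. He proved that the condition number, if finite, is at
most
\[
\bigl((n+1)SH\bigr)^{D^{cn}}
\]
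for an unspecified constant $c$. In his last section he suggested that
$D^n$ might be replaced by the B\'ezout number.
\par
Herman and Tsigaridas~\cite{HT} returned to this problem. They introduced
an aggregate condition number, which accounts for many roots at once, and
gave bounds for it of the same order as their bounds for one root. For the
related problem of root separation, with equations of degree $d$, the bound
of Emiris, Mourrain and Tsigaridas \cite[Corollary~5]{EMT} has $H$ raised
to the power $nd^{2n-1}$. Such bounds are usually tested against an example
of Canny, in which the exponent is $d^{n-1}$ (see \cite{CANNY88} and
\cite[Section~3]{EMT}). We know of no earlier matching upper and lower
bounds for the condition numbers of two or more non-linear equations.
\medskip
\par
In this paper, the replacement of $D^n$ by the B\'ezout number is carried
out with explicit constants, and the resulting exponent is shown to be
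attained. For $n$ equations of degree $d\ge 2$ with simple roots only, the
worst case exponents of $H$ are as follows.
\begin{enumerate}
\item For the product of the condition numbers of all the roots: exactly
$n(n+1)(d-1)d^{n-1}$.
\item For the best conditioned root: exactly $n(n+1)(d-1)/d$.
\item For the worst conditioned root, when $n\ge2$: at least
$\frac14 n(d-1)d^{n-1}$ and at most $\frac12 n(n+1)(d-1)d^{n-1}$.
\item For the worst conditioned root of two conics: exactly $6$.
\end{enumerate}
\par
The upper bounds extend Mahler's discriminant argument~\cite{MAHLER} to
several variables, by means of standard tools. The main contribution is in
the lower bounds. In particular, the systems that settle (1) and (2) are
obtained from the units of a totally real number field, and their
coefficients are controlled by Schmidt's theorem on linear forms.

\section{Statement of main results}

\begin{notation}
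A {\em system} is a tuple $F=(F_1,\dots,F_n)$ of non-zero forms in
$\mathbb Z[x_0,\dots,x_n]$, of degrees $d_1,\dots,d_n\ge1$. It is always
assumed that $D=\max d_i\ge 2$. We set
\[
N=\prod_i d_i,\qquad \sigma=\sum_i (d_i-1),\qquad \rho=\sum_i\frac1{d_i},
\]
\[
\Delta=N\bigl(n+(\sigma-1)\rho\bigr)=\sum_i\frac{N}{d_i}\,(d_i-1+\sigma).
\]
The largest absolute value of a coefficient of $F$ is $H(F)$. The sum of
the absolute values of the coefficients of a form $G$ is $\ell(G)$, and
$L=\max_i \ell(F_i)$. Thus $L\le S\,H(F)$.
\par
The symbol $\norm{\cdot}$ denotes the Hermitian norm of a vector, the
operator norm of a matrix, and the unitarily invariant norm of a system:
\[
\norm{F}^2=\sum_i\sum_{I}\frac{I_0!\cdots I_n!}{d_i!}\,|F_{iI}|^2 .
\]
\end{notation}

The number $\Delta$ is the total degree of the discriminant of $F$
(see~\cite{BJ}), although this will not be used. When all the degrees are
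equal to $d$,
\[
\Delta=n(n+1)(d-1)d^{n-1}.
\]
\par
A root $\zeta\in\mathbb P^n(\mathbb C)$ of $F$ is {\em simple} if the
Jacobian matrix $\DF(\zeta)$ has rank $n$. As in \cite{BCSS,MAL}, its
condition number is
\[
\mu(F,\zeta)=\norm{F}\,
\norm{\bigl(\DF(\zeta)_{|\zeta^\perp}\bigr)^{-1}
\diag\bigl(\norm{\zeta}^{d_i-1}\bigr)} .
\]
There are at most $N$ simple roots. We call $F$ {\em regular} if all its
roots are simple. In that case there are exactly $N$ of them, and we put
$\mu(F)=\max_\zeta\mu(F,\zeta)$.
\par
In \cite{MAL}, $F$ is the homogenization of an affine system, which means
that no $F_i$ is divisible by $x_0$. This can always be arranged by a
substitution $x_0\mapsto x_0+cx_1$ with an integer $0\le c\le nD$. Such a
substitution changes $H(F)$ and the condition numbers by bounded factors.
Hence the lower bounds below hold for affine systems too.

\subsection{All the roots together}

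The first bound allows $F$ to have multiple roots, and even components of
positive dimension.

\begin{theorem}\label{th1}
Let $F$ be a system and let $W$ be any set of simple roots of $F$. Then
\[
\prod_{\zeta\in W}\mu(F,\zeta)\le (n+1)^{D|W|/2}\,N^N\,(L+1)^{\Delta}.
\]
\end{theorem}

One has $\Delta\le n(n+1)D^n$. Since $\sigma\le N-1$, one also has
$\Delta\le nN^2$. Therefore every simple root satisfies
$\log\mu(F,\zeta)\le O(nN^2\log(2S\,H(F)))$. This confirms the suggestion
in~\cite{MAL}.
\par
For equal degrees, the exponent $\Delta$ cannot be lowered.

\begin{theorem}\label{th2}
Let $n\ge1$, $d\ge2$ and $\varepsilon>0$. For every large enough $H$ there
is a regular system $F$ of $n$ forms of degree $d$, with $H(F)\le H$, such
that each of its $d^n$ roots satisfies
\[
\mu(F,\zeta)\ge H^{\,n(n+1)(d-1)/d-\varepsilon}.
\]
\end{theorem}

The smallest condition number is at most the geometric mean of all of them.
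So Theorems~\ref{th1} and~\ref{th2} give at once:

\begin{corollary}
Fix $n\ge 1$ and $d\ge2$. Let $F$ range over the regular systems of $n$
forms of degree $d$ with $H(F)\le H$. Then, as $H\to\infty$,
\begin{align*}
\max_F\ \prod_\zeta\mu(F,\zeta)&=H^{\,n(n+1)(d-1)d^{n-1}+o(1)},\\
\max_F\ \min_\zeta\mu(F,\zeta)&=H^{\,n(n+1)(d-1)/d+o(1)}.
\end{align*}
\end{corollary}

\subsection{The worst root}

In a regular system, no root can use more than half of the exponent.

\begin{theorem}\label{th3}
If $F$ is a regular system, then
\[
\mu(F)\le (n+1)^{D/2}\,N^{(N+1)/2}\,(L+1)^{\Delta/2}.
\]
\end{theorem}

For $n=1$, $\Delta/2=d-1$ is the exponent in Mahler's separation
bound~\cite{MAHLER}. In the opposite direction, we have:

\begin{theorem}\label{th4}
Let $n\ge2$ and $d_1,\dots,d_n\ge2$. There is $c>0$, depending only on the
degrees, such that for every large enough $H$ some regular system with
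these degrees satisfies $H(F)\le H$ and
\[
\mu(F)\ge c\,H^{\lfloor D/2\rfloor\rho N/2}.
\]
\end{theorem}

For $n$ equations of even degree $d$, this exponent is $nd^n/4$. In
general, since $n/\rho\le D$, the exponents in Theorems~\ref{th3}
and~\ref{th4} differ by a factor of at most
\[
2+\frac{2\sigma}{D-1}\le 2(n+1).
\]
The construction combines Canny's chain of powers~\cite{CANNY88} with
Mignotte's polynomials~\cite{MIGNOTTE}. The factor $\rho$ comes from an
additional, badly conditioned, change of variables.

\subsection{Two conics}

Mahler's exponent is optimal for one cubic, as shown by
Evertse~\cite{EVERTSE} and Sch\"onhage~\cite{SCHONHAGE}. Theorem~\ref{th3}
is also optimal in the first multivariate case, where $\Delta/2=6$.

\begin{theorem}\label{th5}
Let $F$ range over the regular systems with $n=2$, $d_1=d_2=2$ and
$H(F)\le H$. Then $\max_F\mu(F)=H^{6+o(1)}$ as $H\to\infty$.
\end{theorem}

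The proof moves one fixed system by integer substitutions. For one
variable, this idea appears in~\cite{EVERTSE}.

\section{Background material}

For each prime $p$, fix an extension of the $p$-adic absolute value to the
field $\overline{\mathbb Q}\subset\mathbb C$, and let $|\cdot|_\infty$ be
the usual absolute value. For a vector $\zeta$, write
$|\zeta|_p=\max_j|\zeta_j|_p$. If $Z$ is a finite Galois-stable set of
non-zero algebraic vectors, the sum of the logarithmic Weil heights of its
elements is
\[
h(Z)=\sum_{p\le\infty}\ \sum_{\zeta\in Z}\log|\zeta|_p .
\]
\par
The Mahler measure $M(P)$ of a polynomial is the geometric mean of $|P|$
over the unit torus. It is multiplicative, and it is at least $1$ for a
non-zero integer polynomial. For a linear form, it is at least the modulus
of each coefficient. See \cite[Sections 1.5 and 1.6]{BG} for these notions.

\begin{proposition}\label{resultant}
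Let $G_1,\dots,G_n,P$ be complex forms in $x_0,\dots,x_n$ of degrees
$d_1,\dots,d_n,k$. Their resultant is an integer polynomial in the
coefficients, homogeneous of degree $kN/d_i$ in $G_i$ and of degree $N$ in
$P$. It vanishes exactly when the forms have a common root, and
$\Res(x_1^{d_1},\dots,x_n^{d_n},x_0^k)=\pm1$. Moreover:
\begin{enumerate}
\item[(a)] If $G_1,\dots,G_n$ have finitely many common roots $\xi$, then
$\Res(G_1,\dots,G_n,P)=c\prod_\xi P(\xi)$, where the roots are counted with
multiplicity and $c$ does not depend on the coefficients of $P$.
\item[(b)] $|\Res(G_1,\dots,G_n,P)|\le \ell(P)^N\prod_i\ell(G_i)^{kN/d_i}$.
\end{enumerate}
\end{proposition}

Part (b) is the dense case of Sombra's inequality \cite[Lemma~1.3]{SOMBRA}.
For the rest, see \cite[Chapter~3]{CLO}.

\begin{proposition}[Euler and Jacobi]\label{jacobi}
Let $g_1,\dots,g_n\in\mathbb C[x_1,\dots,x_n]$ have degrees $d_1,\dots,d_n$
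and exactly $N$ distinct common zeros $z$ in $\mathbb C^n$. Then, for every
polynomial $P$ of degree at most $\sigma-1$,
\[
\sum_z\frac{P(z)}{\det(\partial g_i/\partial x_j)(z)}=0 .
\]
\end{proposition}

A proof is in \cite[Chapter~5]{GH}. Two of the lower bounds rest on the
next result.

\begin{proposition}[Schmidt]\label{schmidt}
Let $\theta$ be a linear form on $\mathbb R^r$, with real algebraic
coefficients, that vanishes at no non-zero point of $\mathbb Z^r$. For
every $\eta>0$ there is $c>0$ such that
\[
|\theta(b)|\ge c\norm{b}^{-(r-1+\eta)}
\qquad\text{for all } b\in\mathbb Z^r\setminus\{0\}.
\]
\end{proposition}

See \cite[Chapter~VI]{SCHMIDT}. The case $r=1$ is trivial, and $r=2$ is
Roth's theorem. Dirichlet's unit theorem and Minkowski's theorem on
successive minima will also be used.

\section{Proof of Theorems}

\begin{notation}
We write $A\ll B$ for $A=O(B)$, and $A\asymp B$ when also $B\ll A$. The
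implied constants never depend on the large parameters $T$ and $X$ below,
and $o(1)$ refers to these parameters tending to infinity.
\end{notation}

At a simple root, Euler's identity shows that the kernel of $\DF(\zeta)$ is
$\mathbb C\zeta$. Hence, for every vector $w\notin\mathbb C\zeta$,
\begin{equation}\label{test}
\mu(F,\zeta)\ge
\frac{\norm{F}\,\dist(w,\mathbb C\zeta)}
{\norm{\diag\bigl(\norm{\zeta}^{1-d_i}\bigr)\DF(\zeta)w}} .
\end{equation}

\subsection{Proof of Theorem~\ref{th1}}

Let $Z$ be the set of all simple roots of $F$, each represented by the
vector whose first non-zero coordinate is $1$. These vectors are algebraic,
and $Z$ is Galois-stable.
\par
The first lemma is a form of the arithmetic B\'ezout inequality (compare
with~\cite{KPS}). It is proved here in order to have the precise constant.
The perturbation is Canny's~\cite{CANNY90}, and the passage to high powers
imitates~\cite{SOMBRA}.

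\begin{lemma}\label{bezout}
$h(Z)\le N\rho\log(L+1)$.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{bezout}]
Fix $k\ge1$, and consider the integer polynomial
\[
R(s,u)=\Res\Bigl(F_1+sx_1^{d_1},\dots,F_n+sx_n^{d_n},\
\sum_{j=0}^n u_jx_j^k\Bigr).
\]
It is non-zero, because the coefficient of $s^{kN\rho}u_0^N$ is $\pm1$. Let
$s^bR_0(u)$ be its term of lowest degree in $s$. We claim that $R_0$ is
divisible by
\[
\Phi(u)=\prod_{\zeta\in Z}\ \sum_j u_j\zeta_j^k\ \in\mathbb Q[u].
\]
\par
For small $s\ne0$, $R(s,\cdot)$ is non-zero, so the perturbed system has
finitely many roots. By the implicit function theorem, these include
distinct roots $\zeta(s)$ tending to the points $\zeta\in Z$. Let $\Phi_s$
be the corresponding product. By Proposition~\ref{resultant}(a),
$s^{-b}R(s,\cdot)=\Phi_sC_s$ for a form $C_s$ of degree $N-|Z|$. Since
$\Phi_s\to\Phi$ and multiplication by $\Phi$ is injective, $C_s$ remains
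bounded as $s\to0$. Passing to a convergent subsequence proves the claim.
\par
Choose $c\in\mathbb Q$ such that $c\Phi$ is a primitive integer polynomial.
By Gauss' lemma, $c\Phi$ divides $R_0$ in $\mathbb Z[u]$, and
$|c|_p\prod_\zeta|\zeta|_p^k=1$ for every prime $p$. Therefore
\[
e^{k\,h(Z)}=|c|\prod_\zeta|\zeta|_\infty^k\le M(c\Phi)\le M(R_0).
\]
By Cauchy's estimate and Proposition~\ref{resultant}(b),
\[
M(R_0)\le\max_{|s|=|u_j|=1}|R(s,u)|\le(n+1)^N(L+1)^{kN\rho}.
\]
Take $k$-th roots and let $k\to\infty$.
\end{proof}

Let $m_j(x)$ be $(-1)^j$ times the minor of $\DF(x)$ obtained by omitting
column $j$, for $0\le j\le n$. It is an integer form of degree $\sigma$.
The vector $m(x)$ lies in the kernel of $\DF(x)$. So at a simple root,
\[
m(\zeta)=J(\zeta)\,\zeta\qquad\text{with } J(\zeta)\ne0 .
\]
The following numbers do not depend on the scaling of $\zeta$:
\[
\gamma(\zeta)=\frac{|J(\zeta)|}{|\zeta|_\infty^{\sigma-1}},
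\qquad q(\zeta)=\frac{NL^n}{\gamma(\zeta)} .
\]

\begin{lemma}\label{local}
At every simple root, $q(\zeta)\ge1$ and
$\mu(F,\zeta)\le(n+1)^{D/2}q(\zeta)$.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{local}]
Scale so that $|\zeta|_\infty=1$. Row $i$ of $\DF(\zeta)$ then has norm at
most $d_iL$. Hadamard's inequality gives
$\gamma(\zeta)=|m(\zeta)|_\infty\le NL^n$, which is the first assertion.
\par
Let $s_1\ge\dots\ge s_n$ be the singular values of $\DF(\zeta)$. They are
also those of its restriction to $\zeta^\perp$. By the Cauchy--Binet
formula,
\[
s_1\cdots s_n=\norm{m(\zeta)}=\gamma(\zeta)\norm{\zeta}.
\]
The number $(s_1\cdots s_{n-1})^2$ is at most the sum of the $n$ principal
minors of order $n-1$ of $\DF(\zeta)\DF(\zeta)^*$. Each of these is at most
$(NL^{n-1})^2$. Since $\norm{F}\le\sqrt n\,L$ and
$1\le\norm{\zeta}\le\sqrt{n+1}$,
\[
\mu(F,\zeta)\le\frac{\norm{F}\norm{\zeta}^{D-1}}{s_n}
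\le\frac{nNL^n\norm{\zeta}^{D-2}}{\gamma(\zeta)}
\le(n+1)^{D/2}q(\zeta).\qedhere
\]
\end{proof}

\begin{proof}[End of the Proof of Theorem~\ref{th1}]
The number $\prod_{\zeta\in Z}J(\zeta)$ is Galois-invariant, so it is a
non-zero rational. At a prime $p$ we have $|m(\zeta)|_p\le|\zeta|_p^\sigma$,
that is, $|J(\zeta)|_p\le|\zeta|_p^{\sigma-1}$. The product formula yields
\[
0=\sum_{p\le\infty}\sum_{\zeta\in Z}\log|J(\zeta)|_p
\le\sum_{\zeta\in Z}\log\gamma(\zeta)+(\sigma-1)h(Z).
\]
As $\sigma\ge1$ and $|Z|\le N$, Lemma~\ref{bezout} now gives
\begin{equation}\label{productq}
\prod_{\zeta\in Z}q(\zeta)\le(NL^n)^{N}(L+1)^{(\sigma-1)N\rho}
\le N^N(L+1)^\Delta .
\end{equation}
All the factors are at least $1$, so those outside $W$ may be dropped. The
second inequality of Lemma~\ref{local} finishes the proof.
\end{proof}

\subsection{Proof of Theorem~\ref{th2}}

\begin{lemma}\label{balanced}
Let $\theta$ be as in Proposition~\ref{schmidt}. As $X\to\infty$, there are
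$r$ linearly independent vectors $b\in\mathbb Z^r$ with
\[
\norm{b}\le X^{1/r+o(1)}\qquad\text{and}\qquad
|\theta(b)|\le X^{1/r-1+o(1)} .
\]
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{balanced}]
Let $\lambda_1\le\dots\le\lambda_r$ be the successive minima of
$\mathbb Z^r$ for the norm $\max(\norm{b},X|\theta(b)|)$. The unit ball has
volume $\gg1/X$, so $\lambda_1\cdots\lambda_r\ll X$ by Minkowski's theorem.
If $b$ realizes $\lambda_1$, then for each $\eta>0$
Proposition~\ref{schmidt} gives
\[
\lambda_1^{r+\eta}\ge\norm{b}^{r-1+\eta}\,X|\theta(b)|\ge cX .
\]
Hence $\lambda_1\ge X^{1/r-o(1)}$, and
$\lambda_r\ll X/\lambda_1^{r-1}\le X^{1/r+o(1)}$.
\end{proof}

Fix a totally real number field $K$ of degree $n+1$. One exists inside
$\mathbb Q(\cos(2\pi/p))$ for any prime $p\equiv1\pmod{2n+2}$. Let
$\tau_0,\dots,\tau_n$ be its embeddings, $\Tr=\sum_j\tau_j$ its trace, and
$\omega_0,\dots,\omega_n$ a basis of its ring of integers $\mathcal O$.

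\begin{lemma}\label{unit}
As $T\to\infty$, there are a unit $v\in\mathcal O$ and
$\mathbb Q$-linearly independent $a_1,\dots,a_n\in\mathcal O$ such that
\[
|\tau_0v|\asymp T^{-n},\qquad |\tau_jv|\asymp T\quad(1\le j\le n),
\]
\[
\Tr(a_iv)=0,\qquad |\tau_ja_i|\le T^{1/n+o(1)}\quad(0\le j\le n).
\]
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{unit}]
By Dirichlet's theorem, the vectors $(\log|\tau_jv|)_j$ of the units form a
lattice of full rank in the hyperplane of zero sum. One of them is within
bounded distance of $(-n,1,\dots,1)\log T$. This gives $v$.
\par
The elements of $\mathcal O$ of trace zero form a fixed lattice of rank
$n$. On it, $\tau_0$ is an injective linear form with real algebraic
coefficients. Lemma~\ref{balanced}, with $r=n$ and $X=T^{n+1}$, provides
independent elements $b_1,\dots,b_n$ of trace zero with
\[
|\tau_0b_i|\le T^{-n+1/n+o(1)},\qquad
|\tau_jb_i|\le T^{1+1/n+o(1)}\quad(1\le j\le n).
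\]
Take $a_i=b_i/v$.
\end{proof}

\begin{proof}[End of the Proof of Theorem~\ref{th2}]
The linear forms $z_j(x)=\sum_k\tau_j(\omega_k)x_k$ are independent, and
they do not depend on $T$. Define
\[
F_i(x)=\sum_{j=0}^n\tau_j(a_i)\,z_j(x)^d,\qquad 1\le i\le n .
\]
The coefficients of $F_i$ are traces of elements of $\mathcal O$, so they
are integers. Put $A=\max_{i,j}|\tau_ja_i|$. The fixed forms $z_j^d$ are
linearly independent, and therefore
\begin{equation}\label{size}
H(F)\asymp\norm{F}\asymp A\le T^{1/n+o(1)} .
\end{equation}
\par
The $n\times(n+1)$ matrix $(\tau_ja_i)$ has rank $n$, since the $a_i$ are
part of a basis of $K$. Its kernel is spanned by $(\tau_jv)_j$. So every
root $\zeta$ of $F$ can be scaled to satisfy
\[
z_j(\zeta)^d=\tau_j(v)/T\qquad(0\le j\le n).
\]
In the coordinates $z$, the Jacobian matrix is the product of $(\tau_ja_i)$
and the invertible matrix $\diag(d\,z_j(\zeta)^{d-1})$. Hence $F$ is
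regular. Moreover,
\[
|z_0(\zeta)|\asymp T^{-(n+1)/d},\qquad
|z_j(\zeta)|\asymp1\quad(j\ge1),\qquad\norm{\zeta}\asymp1 .
\]
\par
Let $w$ be the vector with $z_0(w)=1$ and $z_j(w)=0$ for $j\ge1$. The
linear form $z_0-\frac{z_0(\zeta)}{z_1(\zeta)}z_1$ has bounded
coefficients, vanishes at $\zeta$, and equals $1$ at $w$. Thus
$\dist(w,\mathbb C\zeta)\gg1$. On the other hand,
\[
\norm{\DF(\zeta)w}=d\,|z_0(\zeta)|^{d-1}\norm{(\tau_0a_i)_i}
\ll A\,T^{-(n+1)(d-1)/d}.
\]
By \eqref{test} and \eqref{size}, every root satisfies
\[
\mu(F,\zeta)\gg T^{(n+1)(d-1)/d}.
\]
Finally, take $T=H^{n(1-\eta)}$, where $0<\eta<1$ and
$n(n+1)\eta<\varepsilon$. For large $H$, \eqref{size} gives $H(F)\le H$,
and the last display gives the required bound.
\end{proof}

\subsection{Proof of Theorem~\ref{th3}}

\begin{proof}
For every form $P$ of degree $\sigma-1$, we have
\[
\sum_{\zeta\in Z}\frac{P(\zeta)}{J(\zeta)}=0,
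\]
where each term is independent of the scaling of $\zeta$. Indeed, if no
root lies on $x_0=0$, we may take $\zeta_0=1$. Then $J(\zeta)=m_0(\zeta)$
is the affine Jacobian, and the identity is Proposition~\ref{jacobi}. The
general case follows by continuity, since regular complex systems without
roots on $x_0=0$ are dense, and simple roots move continuously.
\par
Scale all the roots so that $|\zeta|_\infty=1$. Given a root $\xi$, choose
$j$ with $|\xi_j|=1$ and take $P=x_j^{\sigma-1}$. The identity gives
\[
\frac1{\gamma(\xi)}\le\sum_{\zeta\ne\xi}\frac1{\gamma(\zeta)} .
\]
So there is a root $\xi'\neq\xi$ with $q(\xi)\le Nq(\xi')$. Since $q\ge1$,
\eqref{productq} implies
\[
q(\xi)^2\le N\,q(\xi)\,q(\xi')\le N^{N+1}(L+1)^\Delta .
\]
Now apply Lemma~\ref{local}.
\end{proof}

\subsection{Proof of Theorem~\ref{th4}}

Number the degrees so that $d_n=D$, and put $e=\lfloor D/2\rfloor$. Note
that $N\ge4$. For large $T$, set
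\[
t_k=\lfloor T^{1/d_k}\rfloor,\qquad y_k=t_kx_k-x_{k-1}\qquad(1\le k\le n),
\]
and consider the system
\begin{align*}
F_k&=y_{k+1}\,x_0^{d_k-1}-y_k^{d_k}\qquad(1\le k<n),\\
F_n&=\bigl(y_1x_0^{e-1}-x_n^e\bigr)^2x_0^{D-2e}-y_n^{D}.
\end{align*}
Since $t_k^2\le t_k^{d_k}\le T$, we have $H(F)\ll T$. The coefficient of
$x_1^{d_1}$ in $F_1$ shows that $\norm{F}\ge t_1$.
\par
There is no root with $x_0=0$. At such a root, the first $n-1$ equations
would force $x_1=\dots=x_{n-1}=0$. Then $F_n$ would be $-t_n^Dx_n^D$ or
$(1-t_n^D)x_n^D$, which is not zero.
\par
On $x_0=1$, the first $n-1$ equations define a curve $x(u)$, parametrized
by $u=y_1$. Along this curve, $y_k=u^{d_1\cdots d_{k-1}}$, and
\[
x_1(u)=\frac{1+u}{t_1},\qquad
x_n(u)=\delta+\sum_{k=1}^n\frac{u^{d_1\cdots d_{k-1}}}{t_k\cdots t_n},
\]
where $\delta=(t_1\cdots t_n)^{-1}\asymp T^{-\rho}$. The roots of $F$
correspond bijectively to the roots of
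\[
\varphi(u)=g(u)^2-u^N,\qquad\text{where } g(u)=u-x_n(u)^e .
\]

\begin{lemma}\label{close}
For large $T$, the polynomial $\varphi$ has $N$ distinct roots. One of
them, $u_1$, tends to $0$ and satisfies $|\varphi'(u_1)|\ll\delta^{eN/2}$.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{close}]
The degree of $g^2$ is $2eN/D\le N$, and all the coefficients of $x_n(u)$
tend to $0$. So $\varphi$ tends to $u^2-u^N$ coefficientwise. For large
$T$, it has degree $N$, and it has a root near each of the $N-2$ roots of
$u^{N-2}=1$.
\par
On $[-1,1]$ we have $g'=1+o(1)$ uniformly, and $g(0)=-\delta^e$. Hence $g$
has a real zero $u_0=(1+o(1))\delta^e$. Put $\nu=u_0^{N/2}$, so that
$\nu=o(u_0)$. Then
\[
\varphi(u_0)=-\nu^2<0,\qquad\varphi(u_0\pm2\nu)=(3+o(1))\nu^2>0 .
\]
This gives two more roots, one on each side of $u_0$ and within $2\nu$ of
it. If $u_1$ is either of them, then $|g(u_1)|\ll\nu$, and
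\[
|\varphi'(u_1)|\le2|g(u_1)g'(u_1)|+N|u_1|^{N-1}\ll\nu .\qedhere
\]
\end{proof}

\begin{proof}[End of the Proof of Theorem~\ref{th4}]
The system has exactly $N$ distinct roots, so it is regular by B\'ezout's
theorem. Let $\zeta=x(u_1)$ and $w=x'(u_1)$. Then
\[
\DF(\zeta)w=(0,\dots,0,\varphi'(u_1)).
\]
The vector $\zeta$ tends to $(1,0,\dots,0)$, while $w_0=0$ and $w_1=1/t_1$.
Hence $\dist(w,\mathbb C\zeta)\gg\norm{w}\ge1/t_1$. By \eqref{test},
\[
\mu(F,\zeta)\gg\frac{\norm{F}}{t_1|\varphi'(u_1)|}
\gg\delta^{-eN/2}\asymp T^{e\rho N/2}.
\]
It remains to take for $T$ a small constant multiple of $H$.
\end{proof}

\subsection{Proof of Theorem~\ref{th5}}

\begin{proof}
The upper bound follows from Theorem~\ref{th3}. For the lower bound, start
from the polynomial $t^4-4t^2-t+1$. Its signs at $-2,-1,0,1,3$ alternate,
so it has four real roots. It is irreducible modulo $2$ and has an
irreducible cubic factor modulo $3$, so its Galois group is $S_4$. The four
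corresponding points $(1:t:t^2)$ are the intersection of the conics
\[
G_1=x_0x_2-x_1^2,\qquad G_2=x_2^2-4x_1^2-x_0x_1+x_0^2 .
\]
No three of them are collinear. So there are linear forms $z_0,z_1,z_2$,
with real algebraic coefficients, in which these points have coordinates
\[
(1:0:0),\quad(0:1:0),\quad(0:0:1),\quad(1:1:1).
\]
Every $G\in\mathbb ZG_1+\mathbb ZG_2$ can then be written as
\[
G=\alpha(G)\,z_0(z_1-z_2)+\beta(G)\,z_1(z_0-z_2),
\]
where $\alpha$ and $\beta$ are linear forms with real algebraic
coefficients.
\par
The Galois group permutes transitively the six lines that join the four
points. A rational point of the line $z_0=0$ would lie on all six, which is
impossible. Also, the pair of lines $z_0(z_1-z_2)=0$ is not Galois-stable,
so $\beta(G)\ne0$ for $G\ne0$. Thus Lemma~\ref{balanced} applies to both
$z_0$ and $\beta$. We use it twice, with $X=T^6$.
\par
First, there is an invertible $3\times3$ matrix $U$ with integer entries
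whose columns $b$ satisfy $\norm{b}\le T^{2+o(1)}$ and
$|z_0(b)|\le T^{-4+o(1)}$. Put
\[
y_0(x)=T^4z_0(Ux),\qquad y_j(x)=T^{-2}z_j(Ux)\quad(j=1,2).
\]
The linear map $x\mapsto y$ has norm at most $T^{o(1)}$. Its determinant is
a fixed non-zero multiple of the integer $\det U$. So its inverse also has
norm at most $T^{o(1)}$.
\par
Second, there are independent $E_1,E_2\in\mathbb ZG_1+\mathbb ZG_2$ with
$|\alpha(E_i)|\le T^{3+o(1)}$ and $|\beta(E_i)|\le T^{-3+o(1)}$. The integer
system $F_i(x)=E_i(Ux)$ has exactly four roots, so it is regular. With
$a_i=T^{-2}\alpha(E_i)$ and $c_i=T^4\beta(E_i)$, it reads
\[
F_i=a_i\,y_0(y_1-y_2)+c_i\,y_1(T^{-6}y_0-y_2).
\]
Both $|a_i|$ and $|c_i|$ are at most $T^{1+o(1)}$. Hence
$H(F)\le T^{1+o(1)}$.
\par
Let $\zeta$ be the root with $y(\zeta)=(1,0,0)$, and let $w$ be the vector
with $y(w)=(0,1,1)$. Both have norm $T^{o(1)}$. Since $y_1(\zeta)=0$ and
$y_1(w)=1$, we have $\dist(w,\mathbb C\zeta)\ge T^{-o(1)}$. Finally,
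\[
\DF(\zeta)w=T^{-6}(c_1,c_2),\qquad F(w)=-(c_1,c_2).
\]
The second equality gives $\norm{F}\ge T^{-o(1)}\norm{(c_1,c_2)}$. By
\eqref{test}, $\mu(F,\zeta)\ge T^{6-o(1)}$. Take $T=H^{1-\eta}$ with
$\eta>0$ arbitrarily small.
\end{proof}

\section{Further comments}

Theorem~\ref{th1} also shows that few roots can be very badly conditioned.
The $j$-th largest condition number is at most
\[
(n+1)^{D/2}\bigl(N^N(L+1)^\Delta\bigr)^{1/j}.
\]
For a regular system of $n$ equations of degree $d$, at least half of the
roots therefore satisfy
$\mu(F,\zeta)\le(n+1)^{d/2}d^{2n}(L+1)^{2n(n+1)}$. By Theorem~\ref{th2},
the quadratic growth of this exponent in $n$ is unavoidable.
\medskip
\par
Two questions are not settled here. The first is the exact exponent for the
worst root, beyond the case of two conics. For equal degrees,
Theorems~\ref{th3} and~\ref{th4} leave its order between $nd^n$ and
$n^2d^n$. The second is whether $\Delta$ remains optimal in
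Theorem~\ref{th1} when the degrees are unequal. The proof of
Theorem~\ref{th2} takes integer combinations of all the equations, and so
it needs a common degree.
\medskip
\par
The bounds in Theorems~\ref{th1}, \ref{th3} and~\ref{th4} are effective.
The lower bounds in Theorems~\ref{th2} and~\ref{th5} rely on
Proposition~\ref{schmidt}, so their proofs do not say how large $H$ must
be.

\end{document}
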